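\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PPAD}{\textup{\textsf{PPAD}}}
\newcommand{\np}{\textup{\textsf{NP}}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{On the Computational Complexity of Quasi-strict Equilibria\\ in Two-player Polytope Games}
\author{Claude}
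\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Nash equilibrium is quasi-strict if the support of each player is exactly that player's set of pure best responses. Hansen and Nie recently proved that finding such an equilibrium of a bimatrix game is $\PPAD$-complete. We extend $\PPAD$ membership to all two-player games with bilinear payoffs over rational polytopes that admit linear optimization in polynomial time. The polytopes may have exponentially many vertices and exponentially many facets. This covers extensive form games of perfect recall, as well as games whose strategy polytopes have no compact linear description.

The proof is a reduction from exact quasi-strict equilibrium to ordinary Nash equilibrium that does not increase the rank of the game. As a consequence, in the same model a quasi-strict equilibrium of a game of rank at most one can be found in polynomial time. This extends the algorithm of Brandt and Fischer for zero-sum matrix games, and appears to be new already for bimatrix games.
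\end{abstract}

\section{Introduction}

In a Nash equilibrium~\cite{nash} every pure strategy in use is a best response. Harsanyi~\cite{harsanyi} proposed to require the converse as well, and the equilibria in which every pure best response is in use are now called \emph{quasi-strict}. With three players there may be no such equilibrium~\cite{vandamme}, but Norde~\cite{norde} showed that with two players there always is one.

The complexity of finding it was determined only recently. Computing a Nash equilibrium of a bimatrix game is $\PPAD$-complete~\cite{papadimitriou,cdt}, and Hansen and Nie~\cite[Theorem~1]{hn} proved the same for quasi-strict equilibrium. They triangulate the best-response regions, define a piecewise linear map from the supports and best-response sets of the vertices of the triangulation, and recover an equilibrium from a fixed point. Their algorithm handles supports and best-response sets as explicit lists of pure strategies, so it needs the game to be given by its payoff tables.

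Many two-player games are too large for this. In a \emph{polytope game} the players choose points $x\in X$ and $y\in Y$ of two polytopes, whose vertices are the pure strategies, and receive $x^\top Ay$ and $x^\top By$. Bimatrix games are the case of two simplices. Extensive form games of perfect recall are polytope games with exponentially many vertices~\cite{kms}. If the pure strategies are the perfect matchings of a graph, then the number of facets may be exponential too, even in every extended formulation~\cite{rothvoss}. Refinements can become harder in this model: Zhang et al.~\cite{zhang} showed that computing a proper equilibrium of a two-player polytope game is $\np$-hard, even when the inequalities of the polytopes are listed explicitly.

Our main result is that quasi-strict equilibrium does not become harder. All we need is the ability to optimize linear functions over $X$ and $Y$.

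\begin{restatable}{theorem}{thmppad}\label{thm:ppad}
For every class of rational two-player polytope games whose polytopes admit linear optimization in polynomial time, computing an exact quasi-strict Nash equilibrium belongs to $\PPAD$. The problem is $\PPAD$-complete if the class contains the bimatrix games.
\end{restatable}

The input model is made precise in Section~\ref{sec:prelim}. The output is a rational point of $X\times Y$. The mixed strategies it stands for may need exponentially large supports, but they can be sampled efficiently (Proposition~\ref{prop:sample}). Theorem~\ref{thm:ppad} follows from a reduction to the unrefined problem. The reduction respects the \emph{rank} of the game, defined by Kannan and Theobald~\cite{kt} as $\rank(A+B)$.

\begin{restatable}{theorem}{thmred}\label{thm:reduction}
Let $\Gamma$ be a rational two-player polytope game given with linear optimization oracles. In polynomial time one can construct a game $\widehat\Gamma$ of the same kind, of rank at most that of $\Gamma$, and a rational $\eps>0$, such that an exact quasi-strict Nash equilibrium of $\Gamma$ can be computed in polynomial time from any rational $\eps$-Nash equilibrium of $\widehat\Gamma$.
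\end{restatable}

The proof has two ingredients. The first makes a player spread over a face of a polytope in $\RR^d$ without reference to its vertices or facets. The player chooses $d$ pairs of strategies and is charged according to how far the difference of the $i$th pair is from a small multiple of the $i$th unit vector. We call such a choice a \emph{probe}. When the payoffs confine the probe to a face, the cheapest differences approximate the columns of the orthogonal projection onto the directions of that face, up to scaling. They therefore span these directions, and the mean of the probe lies in the relative interior of the face.

The second ingredient is to let each player mix $2d+1$ probes with geometrically decreasing weights and a common price. A lighter probe matters less for the payoff, and so it spreads over a larger face of near-best responses. Counting dimensions, we find a level at which the face used by each player is exactly the face of that player's near-best responses. At this level the two strategies can be rounded, separately, to a quasi-strict equilibrium. The charges are paid to the opponent, so the sum of the payoffs is unchanged.

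Our last result uses the preservation of rank. Both of its parts apply in particular to bimatrix games.

\begin{restatable}{theorem}{thmrank}\label{thm:rank}
Let $\Gamma$ be a rational two-player polytope game of rank $r$.
\begin{enumerate}
\item If $r\le1$ and $\Gamma$ is given with linear optimization oracles, then an exact quasi-strict Nash equilibrium of $\Gamma$ can be computed in polynomial time.
\item If the polytopes of $\Gamma$ are given by explicit inequalities, then computing an exact quasi-strict Nash equilibrium of $\Gamma$ reduces in polynomial time to computing a Nash equilibrium of one bimatrix game of rank at most $r$.
\end{enumerate}
\end{restatable}

\subsection{Related work}

Existence of quasi-strict equilibria in two-player polytope games is not new, since Norde's theorem applies to the bimatrix game on the vertices. Other proofs of that theorem were given by Fujimoto, Karunathilake and Ranade~\cite{fkr} and by Hansen and Nie~\cite{hn}. The latter is the work closest to ours. In its final step a chain of supports is matched with a chain of best-response sets that runs in the opposite direction, and our pairing of levels is a quantitative relative of that step. Geometrically decreasing weights are familiar from the computation of proper equilibria~\cite{sorensen}, and identifying an optimal face from a nearly optimal interior point is a classical device in linear programming~\cite{my}. Brandt and Fischer~\cite{bf} found quasi-strict equilibria of zero-sum matrix games, which have rank zero, by linear programming.

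For ordinary Nash equilibria, Adsul et al.~\cite{adsul} solved bimatrix games of rank one by a binary search over zero-sum games. Garg, Jiang and Mehta~\cite{gjm} extended this to explicitly given polytopes. We use their method in Section~\ref{sec:rank}. Mehta~\cite{mehta} proved $\PPAD$-hardness at rank three, and hardness at rank two has also been reported (see~\cite[Section~6.2]{markov}). Such lower bounds are inherited by quasi-strict equilibria. Approximate Nash equilibria of general concave games were placed in $\PPAD$ by Papadimitriou, Vlatakis-Gkaragkounis and Zampetakis~\cite{pvz}. We include a short proof of the version that we need.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $e_1,\dots,e_d$ for the unit vectors of $\RR^d$. For nonempty $S\subseteq\RR^d$, let $\aff S$ be its affine hull, let $\lin S$ be the linear span of $S-S$, and let $\Pi_S$ be the orthogonal projection onto $\lin S$. Faces are nonempty, and a polytope is a face of itself.

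A point $x$ has \emph{depth at least $\rho$} in a polytope $F$ if $x+z\in F$ for all $z\in\lin F$ with $\|z\|\le\rho$. The points of positive depth form the relative interior $\relint F$. If $x$ has depth at least $\rho$, $x'\in F$ and $0\le w\le 1$, then $wx+(1-w)x'$ has depth at least $w\rho$.

\begin{definition}[Polytope games and quasi-strict Nash equilibria]
A rational two-player polytope game $\Gamma=(X,Y,A,B)$ consists of nonempty rational polytopes $X\subseteq\RR^m$ and $Y\subseteq\RR^n$ and matrices $A,B\in\QQ^{m\times n}$. Its best-response faces are
\[
BR_1(y)=\argmax_{x\in X}x^\top Ay,\qquad BR_2(x)=\argmax_{y\in Y}x^\top By .
\]
A pair $(x,y)\in X\times Y$ is an $\eps$-Nash equilibrium if neither player can gain more than $\eps$ by deviating, and a Nash equilibrium if this holds with $\eps=0$. It is a quasi-strict Nash equilibrium if
\[
x\in\relint BR_1(y)\qquad\text{and}\qquad y\in\relint BR_2(x).
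\]
\end{definition}

The relative interior of a polytope consists of the convex combinations of its vertices in which every coefficient is positive. Hence $(x,y)$ is quasi-strict exactly when it is the pair of means of a quasi-strict equilibrium, in Harsanyi's sense, of the bimatrix game played on the vertices.

\begin{example}
Let each player choose a perfect matching of a given graph, and let the payoffs at the matchings $M,M'$ be $\sum_{e\in M,e'\in M'}A_{ee'}$ and $\sum_{e\in M,e'\in M'}B_{ee'}$. Here $X=Y$ is the perfect matching polytope, over which linear functions can be optimized in polynomial time~\cite{edmonds}.
\end{example}

\begin{example}
Polytopes cannot be replaced by arbitrary compact convex sets. Let $X$ be the unit disc, $Y=\{(1,s):0\le s\le1\}$ and $A=-B=I$. In an equilibrium $x=y/\|y\|$, and optimality for player~2 then forces $x=y=(1,0)$. But $BR_2(x)=Y$, and $y$ is an endpoint of $Y$.
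\end{example}

An instance consists of $A$ and $B$ in binary, together with an integer $L$ in unary that bounds $m$, $n$, and the encoding length of every matrix entry and of every vertex of $X$ and $Y$. Each polytope is accessed by a \emph{linear optimization oracle}, which returns a vertex maximizing a given rational linear function. Polynomial time includes polynomially many oracle calls. In Theorem~\ref{thm:ppad} the instance also contains descriptions of the polytopes, from which a fixed deterministic polynomial-time algorithm answers these calls.

We use the following results of Gr\"otschel, Lov\'asz and Schrijver~\cite[Lemma~6.2.4, Theorem~6.4.9 and Section~6.5]{gls}.

\begin{theorem}\label{thm:gls}
For a rational polytope, a bound on the encoding length of each vertex and a bound on the encoding length of each inequality of some defining system can be converted into one another, with an increase polynomial in the bound and the dimension. Given such a bound and either a linear optimization oracle or a separation oracle, the following can be done in polynomial time:
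\begin{enumerate}
\item solve the separation problem, decide emptiness, and find a vertex maximizing a linear function;
\item compute the affine hull and a point of the relative interior;
\item express a given rational point of the polytope as a convex combination of vertices.
\end{enumerate}
\end{theorem}

Separation oracles are preserved by products and intersections. So Theorem~\ref{thm:gls} applies to polytopes built from copies of $X$ and $Y$, bounded auxiliary variables, and further inequalities of polynomial encoding length that can be separated in polynomial time.

The class $\PPAD$~\cite{papadimitriou} is closed under polynomial-time search reductions. We enter it through the following result of Etessami and Yannakakis~\cite[Proposition~2.2]{ey}.

\begin{theorem}\label{thm:ey}
Suppose that each instance $I$ defines a self-map $T_I$ of a cube $[-1,1]^N$, with $N$ polynomial in $|I|$, that can be evaluated exactly at rational points in polynomial time and has Lipschitz constant at most $2^{\poly(|I|)}$. Then finding, for given $I$ and rational $\gamma>0$, a rational $z$ with $\|T_I(z)-z\|_\infty\le\gamma$ belongs to $\PPAD$.
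\end{theorem}

We call a game \emph{normalized} if $m=n=d$, both polytopes lie in the ball of radius $1/2$ about the origin, and $\|A\|,\|B\|\le1$. In particular the polytopes then have diameter at most $1$. Every game is normalized by appending zero coordinates and scaling by factors $2^{-\poly(L)}$. This preserves the rank and, up to the scaling, the quasi-strict and approximate equilibria. From now on $\Gamma$ is normalized. The next lemma collects in one number the estimates that depend on the encoding length.

\begin{lemma}\label{lem:condition}
There is an integer $\Lambda=2^{\poly(L)}$ with $\Lambda\ge32d$, computable from $L$ in polynomial time, such that the following statements hold, and also hold with $(Y,X,A)$ in place of $(X,Y,B^\top)$.
\begin{enumerate}
\item[(a)] Every face of $X$ has a point of depth at least $1/\Lambda$.
\item[(b)] If $V$ is a nonempty set of vertices of $X$, $c\in\RR^d$, and $|c^\top(v-v')|\le\rho$ for all $v,v'\in V$, then $\|\Pi_Vc\|\le\Lambda\rho$.
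\item[(c)] Let $F$ and $G$ be faces of $X$ and $Y$. If $x\in F$ and $\|\Pi_GB^\top x\|\le\rho<1/\Lambda$, then there is $x^*\in\aff F$ with $\Pi_GB^\top x^*=0$ and $\|x^*-x\|\le\Lambda\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
A rational matrix $M$ of encoding length $\poly(L)$ satisfies
\begin{equation}\label{eq:singular}
\|Mz\|\ge2^{-\poly(L)}\dist(z,\ker M)\qquad\text{for all real }z.
\end{equation}
Indeed, after clearing denominators, the nonzero eigenvalues of $M^\top M$ are at most $2^{\poly(L)}$ and their product is a positive integer. So each is at least $2^{-\poly(L)}$.

For (a), choose affinely independent vertices $v_0,\dots,v_r$ spanning the face $F$, and let $M$ have the columns $v_i-v_0$. By~\eqref{eq:singular}, each $z\in\lin F$ equals $M\alpha$ with $\|\alpha\|_1\le2^{\poly(L)}\|z\|$. If $\|\alpha\|_1\le1/(r+1)$, then adding $z$ to the average of $v_0,\dots,v_r$ gives a convex combination of these vertices.

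For (b), let the rows of $M$ be a basis of $\lin V$ consisting of differences of elements of $V$. Then $\|Mc\|\le\sqrt d\,\rho$ and $\dist(c,\ker M)=\|\Pi_Vc\|$.

For (c), the matrices $\Pi_F$ and $\Pi_G$ have encoding length $\poly(L)$, since each is obtained by linear algebra from at most $d+1$ vertices. With $v_0$ a vertex of $F$, write the system
\[
(I-\Pi_F)x^*=(I-\Pi_F)v_0,\qquad\Pi_GB^\top x^*=0
\]
as $Mx^*=h$. We have $\|Mx-h\|\le\rho$. If the system has no solution, then every vector in the kernel of $[M\mid h]$ has last coordinate zero. The vector $(x,-1)$ is then at distance at least $1$ from this kernel, and~\eqref{eq:singular} gives $\rho\ge2^{-\poly(L)}$, which we exclude by the choice of $\Lambda$. So there is a solution $x_0$. Applying~\eqref{eq:singular} to $x-x_0$ bounds the distance from $x$ to the set of solutions.

All the polynomials above are independent of the faces and vertex sets, so one value of $\Lambda$ serves for all of them.
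\end{proof}

\section{Locating quasi-strict Nash equilibria in polytope games}\label{sec:locate}

In this section we construct $\widehat\Gamma$ and show that each of its approximate equilibria singles out the two faces of a quasi-strict equilibrium of $\Gamma$. Fix
\[
\theta=\Lambda^{-3},\qquad K=2d,\qquad\tau_j=\theta^{4j}\quad(j=0,\dots,K).
\]
The definitions and lemmas are stated for $X$ and apply equally to $Y$. We first describe when the near-best responses form a face that is well separated from all other vertices.

\begin{definition}[Isolation]
A vector $c\in\RR^d$ \emph{isolates} the face $F$ of $X$ \emph{at scale} $\tau>0$ if there is a \emph{witness} $c'\in\RR^d$ with $\|c-c'\|\le\theta\tau$, $\Pi_Fc'=0$, and
\[
c'^\top(u-v)\ge\tau/\theta\qquad\text{for all $u\in F$ and all vertices $v$ of $X$ outside $F$.}
\]
\end{definition}

The number of scales at which this fails is bounded by the dimension, however many vertices there are.

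\begin{lemma}\label{lem:isolate}
Let $c\in\RR^d$. For all but at most $d$ indices $k\in\{0,\dots,K\}$, the vector $c$ isolates a face of $X$ at scale $\tau_k$.
\end{lemma}

\begin{proof}
For $s\ge0$, let $V(s)$ be the set of vertices $v$ with $c^\top v\ge\max_{x\in X}c^\top x-s$. The dimension of $\aff V(s)$ is nondecreasing in $s$ and lies in $\{0,\dots,d\}$. The intervals $[\theta^2\tau_k,\theta^{-2}\tau_k]$ have disjoint interiors, so for all but at most $d$ indices $k$ this dimension is the same at both endpoints.

Take such a $k$, and put $\tau=\tau_k$ and $V=V(\theta^2\tau)$. Then $\aff V=\aff V(\theta^{-2}\tau)$. The vector $c'=c-\Pi_Vc$ defines a constant function on $\aff V$, and Lemma~\ref{lem:condition}(b) gives $\|c-c'\|\le\Lambda\theta^2\tau\le\theta\tau$. A vertex $v\notin\aff V$ does not belong to $V(\theta^{-2}\tau)$. Hence for $u\in V$,
\[
c'^\top(u-v)\ge c^\top(u-v)-\theta\tau\ge(\theta^{-2}-\theta^2-\theta)\tau\ge\tau/\theta .
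\]
Thus $F=X\cap\aff V$ is the face of $X$ on which $c'$ is maximized, and $c'$ is a witness for $F$.
\end{proof}

We next make a player move into the relative interior of an isolated face. It would not be enough to break ties in the directions $\pm e_i$ and average the results. On the triangle with vertices $(0,0)$, $(3,3)$ and $(1,2)$, for instance, this never produces the third vertex. We use squared distances instead, in a piecewise linear form that keeps the game polyhedral.

Let $S$ be the set of multiples of $1/(2d)$ in $[-2,2]$, and define
\[
\varphi(t)=\max_{s\in S}\,(2st-s^2)=t^2-\dist(t,S)^2,\qquad\psi(z)=\sum_{l=1}^d\varphi(z_l)\quad(z\in\RR^d).
\]
The function $\varphi$ is nonnegative and $4$-Lipschitz, so $\psi$ is $4\sqrt d$-Lipschitz. Also $\varphi(t)\ge t^2-1/(16d^2)$ for $|t|\le2$, and $\varphi(t)>4$ for $|t|>2$. Therefore
\begin{equation}\label{eq:psi}
\psi(z)\le\|z\|^2\ \text{ for all }z,\qquad\qquad\|z\|^2\le\psi(z)+\frac1{16d}\ \text{ if }\psi(z)\le4 .
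\end{equation}

\begin{definition}[Probes]
A \emph{probe} is a tuple $p=(a_1,b_1,\dots,a_d,b_d)\in X^{2d}$. Its mean, its scaled differences and its cost are
\[
\bar p=\frac1{2d}\sum_{i=1}^d(a_i+b_i),\qquad z_i(p)=\Lambda(a_i-b_i),\qquad R(p)=\sum_{i=1}^d\psi\bigl(z_i(p)-e_i\bigr).
\]
For $c\in\RR^d$ and $\delta>0$, put $U_{c,\delta}(p)=c^\top\bar p-\delta R(p)$. The probe is \emph{$\xi$-optimal for $(c,\delta)$} if $U_{c,\delta}(p)$ is within $\xi$ of the maximum over $X^{2d}$.
\end{definition}

Let $D(p,p')$ be the average distance between the $2d$ corresponding points of two probes. Then $\|\bar p-\bar p'\|\le D(p,p')$. The next two lemmas say that a nearly optimal probe stays close to an isolated face, and that at the right price it spreads over that face.

\begin{lemma}\label{lem:confine}
Suppose that $c$ isolates $F$ at scale $\tau$, that $0<\delta\le\tau$, and that $p$ is $\xi$-optimal for $(c,\delta)$. Then some probe $p'\in F^{2d}$ is $\xi$-optimal for $(c,\delta)$ and satisfies $D(p,p')\le\xi/\tau$.
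\end{lemma}

\begin{proof}
Let $c'$ be a witness, and let $a$ be one of the $2d$ points of $p$. If $a\in F$, put $a'=a$. Otherwise write $a=(1-\alpha)a'+\alpha a''$, where $0<\alpha\le1$, $a'\in F$, and $a''$ is a convex combination of vertices outside $F$. Then $\|a'-a\|\le\alpha$ and $c'^\top(a'-a)\ge\alpha\tau/\theta$. In both cases
\[
c^\top(a'-a)\ge(1/\theta-\theta)\,\tau\,\|a'-a\| .
\]
Let $p'$ consist of the points $a'$. The Lipschitz bound for $\psi$ gives $R(p')-R(p)\le8d^{3/2}\Lambda\,D(p,p')$. Since $1/\theta=\Lambda^3$ and $\Lambda\ge32d$,
\[
\xi\ge U_{c,\delta}(p')-U_{c,\delta}(p)\ge\bigl(\Lambda^3-1-8d^{3/2}\Lambda\bigr)\,\tau\,D(p,p')\ge\tau\,D(p,p').
\]
Both claims follow.
\end{proof}

\begin{lemma}\label{lem:spread}
Suppose that $c$ isolates $F$ at scale $\tau$ and that $p\in F^{2d}$ is $\theta\tau$-optimal for $(c,\tau)$. Then the points of $p$ have affine hull $\aff F$, and $\bar p$ has depth at least $1/(4d\Lambda)$ in $F$.
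\end{lemma}

\begin{proof}
Write $\Pi=\Pi_F$ and $z_i=z_i(p)\in\lin F$. By Lemma~\ref{lem:condition}(a), some point $o$ has depth at least $1/\Lambda$ in $F$. Fix $i$ and replace the pair $(a_i,b_i)$ by $(o+\Pi e_i/\Lambda,\,o)\in F^2$. The mean stays in $F$, where the witness is constant, so $c^\top\bar p$ changes by at most $\theta\tau$. The replacement gains at most $\theta\tau$ in total, and hence
\[
\psi(z_i-e_i)\le\psi(\Pi e_i-e_i)+2\theta\le\|\Pi e_i-e_i\|^2+2\theta\le4 .
\]
By Pythagoras' theorem and~\eqref{eq:psi},
\[
\|z_i-\Pi e_i\|^2=\|z_i-e_i\|^2-\|\Pi e_i-e_i\|^2\le2\theta+\frac1{16d}\le\frac1{4d}.
\]
Let $Z$ be the matrix with columns $z_1,\dots,z_d$. Summing over $i$ shows that $Z-\Pi$ has Frobenius norm at most $1/2$. So $Z$ maps $\lin F$ into itself with $\|Zt\|\ge\|t\|/2$ for $t\in\lin F$, and is therefore a bijection of $\lin F$. In particular the $z_i$ span $\lin F$, which is the first claim.

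Now let $u\in\lin F$ with $\|u\|\le1/(4d\Lambda)$, and choose $t\in\lin F$ with $Zt=2d\Lambda u$. Then $\|t\|\le1$, and
\[
\bar p+u=\frac1{2d}\sum_{i=1}^d\bigl((1+t_i)a_i+(1-t_i)b_i\bigr)\in F.\qedhere
\]
\end{proof}

We can now define $\widehat\Gamma=(\widehat X,\widehat Y,\widehat A,\widehat B)$. Put
\[
W=\sum_{j=0}^K\tau_j\in[1,2],\qquad w_j=\frac{\tau_j}{W},\qquad\mu=w_K,\qquad\eps=\theta\mu\tau_K .
\]
The polytope $\widehat X$ consists of the vectors $\hat x=(1,p_0,\dots,p_K,t)$, where each $p_j\in X^{2d}$ is a probe and
\begin{equation}\label{eq:lift}
\varphi\bigl((z_i(p_j)-e_i)_l\bigr)\le t_{jil}\le8\Lambda\qquad(0\le j\le K,\ 1\le i,l\le d).
\end{equation}
Each lower bound amounts to $|S|=8d+1$ linear inequalities. Its left side is at most $4(\Lambda+1)\le8\Lambda$, so every choice of probes is feasible. The polytope $\widehat Y$ is obtained from $Y$ in the same way. Define a matrix $P$ and vectors $f$ and $e_0$ by
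\[
P\hat x=\sum_{j=0}^Kw_j\bar p_j,\qquad f^\top\hat x=\mu\sum_{j,i,l}t_{jil},
\]
with $e_0$ the unit vector of the constant coordinate. Finally, let
\begin{equation}\label{eq:payoffs}
\widehat A=P^\top AP+C,\qquad\widehat B=P^\top BP-C,\qquad\text{where }C=e_0f^\top-fe_0^\top .
\end{equation}
Thus the players play $P\hat x\in X$ and $P\hat y\in Y$ in $\Gamma$. In addition, player~1 pays $f^\top\hat x$ to player~2, and player~2 pays $f^\top\hat y$ to player~1.

\begin{theorem}\label{thm:locate}
Let $(\hat x,\hat y)$ be an $\eps$-Nash equilibrium of $\widehat\Gamma$, and put $x=P\hat x$ and $y=P\hat y$. There are indices $j,k\ge 0$ with $j+k=K$ and faces $F$ of $X$ and $G$ of $Y$ such that:
\begin{enumerate}
\item $Ay$ isolates $F$ at scale $\tau_k$, and $B^\top x$ isolates $G$ at scale $\tau_j$;
\item there are $x^*\in\relint F$ and $y^*\in\relint G$ with $BR_2(x^*)=G$ and $BR_1(y^*)=F$.
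\end{enumerate}
In particular, $(x^*,y^*)$ is a quasi-strict Nash equilibrium of $\Gamma$.
\end{theorem}

\begin{proof}
There are $2d+1$ pairs $(j,k)$ with $j+k=K$. By Lemma~\ref{lem:isolate}, each of the two requirements in the first statement excludes at most $d$ of them. Fix a remaining pair and the corresponding faces $F$ and $G$.

We first show that $x$ is close to a point lying deep in $F$. Put $c=Ay$ and write $\hat x=(1,p_0,\dots,p_K,t)$. Note that $w_h\tau_{K-h}=\mu$ for every $h$. Apart from the term $f^\top\hat y$, which player~1 does not control, the payoff of player~1 is
\[
c^\top P\hat x-f^\top\hat x\le\sum_{h=0}^Kw_h\,U_{c,\tau_{K-h}}(p_h),
\]
with equality when $t$ attains its lower bounds in~\eqref{eq:lift}. The probes can be chosen independently and $w_h\ge\mu$. Hence every $p_h$ is $\xi$-optimal for $(c,\tau_{K-h})$, where
\[
\xi=\eps/\mu=\theta\tau_K=\theta\tau_j\tau_k .
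\]
For $h\le j$ we have $\tau_{K-h}\le\tau_k$. Lemma~\ref{lem:confine} therefore gives a probe $p_h'\in F^{2d}$ that is $\xi$-optimal for $(c,\tau_{K-h})$ and satisfies $\|\bar p_h-\bar p_h'\|\le\xi/\tau_k=\theta\tau_j$. Since $\tau_{K-j}=\tau_k$ and $\xi\le\theta\tau_k$, Lemma~\ref{lem:spread} shows that $\bar p_j'$ has depth at least $1/(4d\Lambda)$ in $F$. For $h>j$ put $p_h'=p_j'$, and let
\[
x^\circ=\sum_{h=0}^Kw_h\bar p_h'\in F .
\]
As $w_j\ge\tau_j/2$, the point $x^\circ$ has depth at least $\tau_j/(8d\Lambda)$ in $F$. Moreover,
\begin{equation}\label{eq:close}
\|x-x^\circ\|\le\theta\tau_j+\sum_{h>j}w_h\le\theta\tau_j+2\theta^4\tau_j\le2\theta\tau_j .
\end{equation}

Next we move $x^\circ$ so that player~2 becomes exactly indifferent on $G$. Let $c'$ be a witness that $B^\top x$ isolates $G$ at scale $\tau_j$. By~\eqref{eq:close} we have $\|B^\top x^\circ-c'\|\le3\theta\tau_j$. Since $\Pi_Gc'=0$, it follows that $\|\Pi_GB^\top x^\circ\|\le3\theta\tau_j<1/\Lambda$. Lemma~\ref{lem:condition}(c) gives $x^*\in\aff F$ with $\Pi_GB^\top x^*=0$ and
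\[
\|x^*-x^\circ\|\le3\Lambda\theta\tau_j=\frac{3\tau_j}{\Lambda^2}<\frac{\tau_j}{8d\Lambda}.
\]
This is less than the depth of $x^\circ$, so $x^*\in\relint F$. Against $x^*$, all points of $G$ give player~2 the same payoff. Also $\|B^\top x^*-c'\|\le3(1+\Lambda)\theta\tau_j\le\tau_j$. So for $u\in G$ and every vertex $v$ of $Y$ outside $G$,
\[
(x^*)^\top B(u-v)\ge\tau_j/\theta-\tau_j>0 .
\]
Hence $BR_2(x^*)=G$.

The first statement of the theorem is unchanged when we exchange the two players together with the indices $j$ and $k$. The same argument, applied to $\hat y$, thus gives $y^*\in\relint G$ with $BR_1(y^*)=F$.
\end{proof}

\section{Complexity of quasi-strict Nash equilibria in polytope games}\label{sec:complexity}

The faces in Theorem~\ref{thm:locate} were defined through sets of vertices that we cannot enumerate. To compute them we use probes once more, this time exactly optimal ones.

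\thmred*

\begin{proof}
Take $\widehat\Gamma$ and $\eps$ from Section~\ref{sec:locate}. The polytopes $\widehat X$ and $\widehat Y$ have $O(d^3)$ coordinates, and all numbers in the construction have encoding length $\poly(L)$. Theorem~\ref{thm:gls} supplies linear optimization oracles for these polytopes and a polynomial bound on the encoding length of their vertices. By~\eqref{eq:payoffs} we have $\widehat A+\widehat B=P^\top(A+B)P$, so the rank does not increase.

Observe that quasi-strictness of a rational pair can be tested in polynomial time. A point $z$ of a polytope $E$ lies in $\relint E$ exactly when $E\cap(2z-E)$ has the same dimension as $E$. For a best-response face $E$, membership and both dimensions are computable by Theorem~\ref{thm:gls}.

Let $(\hat x,\hat y)$ be a rational $\eps$-Nash equilibrium of $\widehat\Gamma$, and put $x=P\hat x$ and $y=P\hat y$. For each $j=0,\dots,K$, with $k=K-j$, do the following.
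\begin{enumerate}
\item Compute a probe $p\in X^{2d}$ that is $0$-optimal for $(Ay,\tau_k)$ and a probe $q\in Y^{2d}$ that is $0$-optimal for $(B^\top x,\tau_j)$.
\item Writing $\aff p$ and $\aff q$ for the affine hulls of the points of these probes, form
\begin{align*}
X_j&=\{x'\in X\cap\aff p:\ x'^\top B(\bar q-v)\ge0\text{ for all vertices $v$ of }Y\},\\
Y_j&=\{y'\in Y\cap\aff q:\ (\bar p-u)^\top Ay'\ge0\text{ for all vertices $u$ of }X\}.
\end{align*}
\item If both sets are nonempty, compute $x'\in\relint X_j$ and $y'\in\relint Y_j$. If $(x',y')$ is quasi-strict, output it and stop.
\end{enumerate}
The first step is linear optimization, using auxiliary variables as in~\eqref{eq:lift}. In the second step, each family of inequalities indexed by vertices is separated by one call to an optimization oracle. By Theorem~\ref{thm:gls}, the procedure runs in polynomial time.

It remains to show that the test succeeds for the index $j$ of Theorem~\ref{thm:locate}. Let $F,G,x^*,y^*$ be as in that theorem. Lemma~\ref{lem:confine} with $\xi=0$ gives $p\in F^{2d}$ and $q\in G^{2d}$. Lemma~\ref{lem:spread} then gives
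\[
X\cap\aff p=F,\qquad\bar p\in\relint F,\qquad Y\cap\aff q=G,\qquad\bar q\in\relint G .
\]
A face of $Y$ contains $\bar q$ if and only if it contains $G$. Hence
\[
X_j=\{x'\in F:G\subseteq BR_2(x')\},
\]
and this set contains $x^*$. Any $x'\in\relint X_j$ can be written as $\alpha x^*+(1-\alpha)x''$ with $0<\alpha\le1$ and $x''\in X_j$. Since $x^*\in\relint F$, we get $x'\in\relint F$. A vertex outside $G$ is strictly worse than the points of $G$ against $x^*$, and no better against $x''$. So $BR_2(x')=G$. In the same way $y'\in\relint G$ and $BR_1(y')=F$, and $(x',y')$ is quasi-strict.
\end{proof}

To find an approximate equilibrium of $\widehat\Gamma$, we use the classical simplicial approximation of the best-response correspondence (compare~\cite{papadimitriou,pvz}).

\begin{lemma}\label{lem:nash}
For every class of games as in Theorem~\ref{thm:ppad}, computing a rational $\eps$-Nash equilibrium, with $\eps>0$ given in binary, belongs to $\PPAD$.
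\end{lemma}

\begin{proof}
We may assume that the game is normalized, rescaling $\eps$ accordingly. Let $N=\lceil2d/\eps\rceil$, and consider the grid of spacing $1/N$ in $[-1,1]^{2d}$. At a grid point $(x,y)$, let $T(x,y)\in X\times Y$ be the pair of vertices returned by the optimization algorithms on the objectives $Ay$ and $B^\top x$. Extend $T$ affinely over the standard (Kuhn) triangulation of the grid. The simplex containing a point and the barycentric coordinates of the point are found by sorting, so $T$ can be evaluated exactly in polynomial time. It maps the cube into $X\times Y$, and its Lipschitz constant is $O(dN)$.

By Theorem~\ref{thm:ey}, finding $z$ with $\|T(z)-z\|_\infty\le1/N$ belongs to $\PPAD$. Put $(x,y)=T(z)$. This pair is a convex combination of values $T(x',y')$ at grid points with $\|(x',y')-(x,y)\|_\infty\le2/N$. For such a grid point $\|Ay'-Ay\|\le2\sqrt d/N\le\eps$. As $X$ has diameter at most $1$, the first component of $T(x',y')$ is within $\eps$ of optimal against $y$. By linearity, so is $x$. The argument for player~2 is the same.
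\end{proof}

\thmppad*

\begin{proof}
The games $\widehat\Gamma$ obtained from the class again admit linear optimization in polynomial time. Membership therefore follows from Theorem~\ref{thm:reduction} and Lemma~\ref{lem:nash}. A quasi-strict equilibrium is a Nash equilibrium, so hardness follows from~\cite{cdt}.
\end{proof}

In particular, the problem is $\PPAD$-complete for two-player extensive form games of perfect recall, where quasi-strictness refers to the normal form and the output is a pair of realization plans~\cite{kms}.

Decomposing the output into $d+1$ vertices would in general leave some best responses unused. The next proposition shows how a player can use all of them.

\begin{proposition}\label{prop:sample}
Given a rational quasi-strict Nash equilibrium $(x,y)$, one can sample in expected polynomial time from a distribution with mean $x$ whose support is exactly the set of vertices of $BR_1(y)$. The same holds for player~2.
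\end{proposition}

\begin{proof}
Put $F=BR_1(y)$, and consider a system for $X$ whose inequalities have encoding length $\poly(L)$. Each vertex is the unique maximizer over $X$ of the sum of the normals of $d$ linearly independent inequalities tight at it. Clearing denominators, it is the unique maximizer of a vector in $\{-N,\dots,N\}^d$, for a common bound $N=2^{\poly(L)}$. Draw such a vector uniformly at random, and compute a vertex $v$ maximizing it over $F$. Every vertex of $F$ is obtained with positive probability.

An inequality of the system that is not tight on all of $F$ has positive slack at $x\in\relint F$, and this slack has polynomial encoding length. So we can fix in advance a rational $\alpha\in(0,1/2]$ of polynomial encoding length such that $x$ has depth at least $2\alpha$ in $F$. Then $x'=x+\frac{\alpha}{1-\alpha}(x-v)$ lies in $F$, and $x=\alpha v+(1-\alpha)x'$. With probability $\alpha$ output $v$. Otherwise draw a vertex of $F$ from the decomposition of $x'$ given by Theorem~\ref{thm:gls}. Conditioned on any $v$, the mean of the output is $x$.
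\end{proof}

\section{Complexity of quasi-strict Nash equilibria in games of low rank}\label{sec:rank}

By Theorem~\ref{thm:reduction}, Theorem~\ref{thm:rank} comes down to two statements about ordinary equilibria. The first is the binary search of~\cite{adsul,gjm}, which we carry out in the oracle model.

\begin{lemma}\label{lem:rankone}
Given a rational two-player polytope game of rank at most one with linear optimization oracles, and $\eps>0$ in binary, a rational $\eps$-Nash equilibrium can be computed in polynomial time.
\end{lemma}

\begin{proof}
Assume that the game is normalized. Write $A+B=ab^\top$ with rational vectors $a$ and $b$, and put $\beta=1+\|a\|_1+\|b\|_1$. For rational $\lambda$, consider the zero-sum game on $X\times Y$ in which player~1 maximizes
\[
H_\lambda(x,y)=x^\top Ay-\lambda\,b^\top y .
\]
An optimal strategy $x_\lambda$ is found by maximizing $\sigma$ subject to $x\in X$ and $\sigma\le H_\lambda(x,v)$ for all vertices $v$ of $Y$, with $\sigma$ restricted to an interval containing all values of $H_\lambda$. The oracle for $Y$ separates the constraints indexed by $v$, so this takes polynomial time. An optimal strategy $y_\lambda$ is found in the same way.

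We maintain $\lambda_-<\lambda_+$ with $a^\top x_{\lambda_-}\ge\lambda_-$ and $a^\top x_{\lambda_+}\le\lambda_+$, starting from $\lambda_\pm=\pm\beta$. The midpoint can always replace one of the two endpoints. After polynomially many steps $\lambda_+-\lambda_-\le\eps/(4\beta)$. If $a^\top x_{\lambda_-}\le\lambda_+$, put $x=x_{\lambda_-}$. Otherwise let $x$ be the point of the segment from $x_{\lambda_-}$ to $x_{\lambda_+}$ with $a^\top x=\lambda_+$. In both cases $\lambda=a^\top x$ lies in $[\lambda_-,\lambda_+]$. Put $y=y_{\lambda_-}$.

The functions $H_{\lambda_\pm}$ differ from $H_\lambda$ by at most $\eps/4$ on $X\times Y$, and so their values differ from the value $\omega$ of $H_\lambda$ by at most $\eps/4$. In the game $H_\lambda$, both $x_{\lambda_-}$ and $x_{\lambda_+}$ therefore guarantee at least $\omega-\eps/2$, and so does $x$. Likewise $y$ concedes at most $\omega+\eps/2$. Thus
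\[
\Bigl(\max_{x'\in X}H_\lambda(x',y)-H_\lambda(x,y)\Bigr)+\Bigl(H_\lambda(x,y)-\min_{y'\in Y}H_\lambda(x,y')\Bigr)\le\eps .
\]
The first term is the largest gain of player~1 from a deviation in the given game. Since $\lambda=a^\top x$, we have $x^\top By'=-H_\lambda(x,y')$ for all $y'$, so the second term is the largest gain of player~2.
\end{proof}

The second statement uses exact penalties, letting each player enforce the constraints of the other.

\begin{lemma}\label{lem:bimatrix}
Computing a Nash equilibrium of a rational two-player polytope game given by explicit inequalities reduces in polynomial time to computing a Nash equilibrium of a bimatrix game of no larger rank.
\end{lemma}

\begin{proof}
Assume that the game is normalized. Write $X=\{x:g_i(x)\le0\text{ for all }i\}$ and $Y=\{y:h_l(y)\le0\text{ for all }l\}$ with affine functions $g_i$ and $h_l$, and include the zero function in both lists. By Hoffman's error bound (see~\cite[Theorem~10.5]{schrijver}), one can compute an integer $\kappa$ of polynomial encoding length with $\dist(x,X)\le\kappa\max_ig_i(x)$ for all $x\in\RR^d$, and likewise for $Y$. Put $M=d\kappa+1$ and $Q=\conv\{\pm de_1,\dots,\pm de_d\}$, so that $X,Y\subseteq Q$.

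In the bimatrix game, player~1 chooses a pair $(u,l)$ and player~2 a pair $(v,i)$, where $u$ and $v$ are vertices of $Q$. Their payoffs are
\[
u^\top Av+M\bigl(h_l(v)-g_i(u)\bigr)\qquad\text{and}\qquad u^\top Bv-M\bigl(h_l(v)-g_i(u)\bigr).
\]
These sum to $u^\top(A+B)v$, so the rank is at most $\rank(A+B)$.

Consider a Nash equilibrium. Let $x,y\in Q$ be the means of $u$ and $v$, and let $\pi$ be the distribution of $i$. Each player's payoff is additive in the two components of that player's choice, so each component is chosen optimally. For the component $i$ this gives $\sum_i\pi_ig_i(x)=\nu$, where $\nu=\max_ig_i(x)\ge0$. For the component $u$ it gives
\[
x^\top Ay-M\nu\ge x'^\top Ay-M\sum_i\pi_ig_i(x')\ge x'^\top Ay\qquad\text{for all }x'\in X .
\]
Take $x'\in X$ nearest to $x$. Since $\|Ay\|\le d$, we obtain $M\nu\le d\kappa\nu$, and so $\nu=0$. Thus $x\in X$, and the displayed inequality says that $x\in BR_1(y)$. Symmetrically $y\in BR_2(x)$.
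\end{proof}

\thmrank*

\begin{proof}
The game $\widehat\Gamma$ of Theorem~\ref{thm:reduction} has rank at most $r$. For the first part, Lemma~\ref{lem:rankone} finds an $\eps$-Nash equilibrium of $\widehat\Gamma$ in polynomial time. For the second part, the inequalities of $X$ and $Y$ together with~\eqref{eq:lift} describe $\widehat X$ and $\widehat Y$ explicitly in polynomial size, so Lemma~\ref{lem:bimatrix} applies to $\widehat\Gamma$. In both cases Theorem~\ref{thm:reduction} converts the result into a quasi-strict Nash equilibrium of $\Gamma$.
\end{proof}

\section*{AI methodology}
The proofs and the text of this paper were produced by an AI system. They have not been independently refereed or formally verified.

\end{document}
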